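# Identification Below the Reserve Price: Truncated Transaction Prices with Separable Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many auction records cover only the lots that sold and report only a price and a count of bids. This paper studies what such records identify when lots differ in a quality that bidders see and the econometrician does not. Bidders are symmetric and risk neutral. Their values are additive or multiplicative in quality and an independent, bounded private component, each with a smooth density that is positive on an interval. The reserve price is fixed and binds for some lots but not all. The number of potential bidders is exogenous, bounded, and unobserved. In first-price auctions with at least four potential bidders, the data identify the entire distribution of the private component, the distribution of the number of potential bidders, and the distribution of quality among lots that can sell. No variation in competition is needed. Revenue from these lots is therefore identified even at reserve prices below the one in the data. The same conclusions hold in both first- and second-price auctions if the number of potential bidders takes at least two values above one and quality satisfies a tail condition.

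## 1 Introduction

The benchmark results of Guerre et al. (2000) and Athey and Haile (2002) recover the bidder value distribution from auctions of identical lots. Field data usually depart from this benchmark in two ways. Lots that attract no bid above the reserve price are missing, and the remaining lots differ in ways that the econometrician cannot see.

Each departure has its own literature. For identical lots, Shneyerov and Wong (2011) and Qi (2025) show that the price and the number of active bidders in first-price auctions identify the value distribution above the reserve price. Qi (2025) traces identification to one number, the fraction of bidders who are screened out, and leaves unobserved heterogeneity as an open direction. Methods for unobserved heterogeneity typically use several bids from each auction (Li et al., 2000; Krasnokutskaya, 2011).

Combining the two creates new difficulties. The fraction screened out becomes a latent random variable. Sold lots are selected on quality, and so is the number of bids. Moreover, first-price bids are no longer separable in quality even when values are, so the price distribution is not a convolution.

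I show that the combined model is identified. I assume separable values, smooth densities, exogenous potential competition, and a fixed reserve price that binds for some lots but not all (Assumption H). The main result concerns first-price auctions with at least four potential bidders. There, the price and the bid count of sold lots identify the entire distribution of private components, the distribution of potential competition, and the distribution of quality among lots that can sell. The result needs no losing bid, instrument, or record of failed auctions, and it holds when every auction has the same number of potential bidders.

Thus each problem supplies information that resolves the other. With identical lots, the data say nothing about values below the reserve price. With heterogeneous lots, fixed competition, and no truncation, any two value distributions can be confounded. With both features, the whole distribution is recovered, and a seller can learn what lowering the reserve price would earn on the lots that can currently sell.

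I also study varying competition under a tail condition on quality (Assumption T), which holds for every real analytic density. Any two auction sizes above one then give identification in both formats. Table 1 collects the results. Here $N$ is the number of potential bidders, and the entries refer to the entire distribution of the private component.

**Table 1: Identification from the Price and the Number of Active Bidders**

| Quality | Reserve binds for | $N$ | First-price | Second-price |
|---|---|---|---|---|
| Constant (Qi, 2025) | All lots | Varying | Above the reserve only | Not ID |
| Varying | All lots, by a margin | Any | Not ID | Not ID |
| Varying | No lot | Fixed | Not ID in general | Not ID in general |
| Varying (H) | Some lots | $N\ge4$, fixed or varying | **Point ID** | Not settled |
| Varying (H, T) | Some lots | At least two values above one | **Point ID** | **Point ID** |

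Section 2 discusses earlier work and Section 3 sets out the model. Section 4 treats first-price auctions. Section 5 treats second-price auctions and the limits of the results, and Section 6 concludes. The appendix contains the proofs.

## 2 Related Literature

Three lines of work are relevant. The first concerns truncated prices and unobserved competition. Shneyerov and Wong (2011) and Qi (2025) use the same observables as I do, with identical lots. Guerre and Luo (2026) recover unobserved competition from discontinuities of the price density at the maximal bids, and then work downward from the highest prices. With additive heterogeneity, they use derivatives of that density and a parametric distribution of quality. I borrow both the use of singularities and the downward iteration. Here the reserve price creates the singularities, and quality is nonparametric.

The second concerns unobserved heterogeneity with incomplete bids. Cho et al. (2024) and Luo (2026) identify separable models from two order statistics. Hernández et al. (2020) use English auction prices, variation in the number of bidders, and piecewise analytic densities. Theorems 2 and 3 build on their idea of eliminating quality by comparing two auction sizes. The proofs also use the principle, familiar from blind channel identification (Xu et al., 1995), that the remaining ambiguity is governed by common zeros of transforms. Theorem 1 needs no comparison of auction sizes.

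The third concerns reserve prices under unobserved heterogeneity, surveyed by Haile and Kitamura (2019). Roberts (2013) inverts a reserve price that is monotone in quality. Freyberger and Larsen (2022) use the reserve price as a measurement of quality, together with two order statistics. Andreyanov and Caoui (2022) study secret reserve prices set by imperfectly informed sellers. Luo et al. (2024) allow nonseparable quality and a binding reserve price, use three consecutive order statistics, and recover values above the reserve. Outside auctions, Lewbel and Linton (2002) use an observed shifter to identify truncated regression models. In this paper the shifter is unobserved, the reserve price is constant, and one price is recorded. I am not aware of an earlier nonparametric identification result for this setting.

## 3 Model and Information Structure

### 3.1 Motivating Example

Consider first-price auctions with four potential bidders and a reserve price of 2. Bidder $i$ has value $U+X_i$, where $U$ is quality and $X_i$ is uniform on $[0,1]$. Table 2 holds the private components at $(0.1,0.3,0.6,0.8)$ and varies quality.

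**Table 2: Three Lots with the Same Private Components**

| Lot | $U$ | Screening probability | Active bidders | Price $T$ | $T-U$ |
|---|---|---|---|---|---|
| 1 | 2.2 | 0 | 4 | 2.800 | 0.600 |
| 2 | 1.5 | 0.5 | 2 | 2.131 | 0.631 |
| 3 | 1.1 | 0.9 | 0 | Unobserved | Unobserved |

Lot 3 is missing from the data because of its low quality. In Lot 2 the reserve price raises the winner's bid, so $T-U$ depends on $U$. The econometrician also cannot tell whether Lot 2 had few potential bidders or many who were screened out.

### 3.2 Observables and Information Structure

An auction has $N$ risk-neutral potential bidders with private values
$$v_i=\Gamma(U+X_i).$$
The link is known and is either additive, $\Gamma(z)=z$, or multiplicative, $\Gamma(z)=e^z$. Bidders observe $U$, $N$, their own $X_i$, and a reserve price $R$ that is the same in all auctions. In the multiplicative case $R>0$. Let $\rho=\Gamma^{-1}(R)$.

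A bidder is active if $v_i\ge R$, and the lot sells if some bidder is active. The econometrician observes the distribution of $(T^{\mathrm{obs}},N^+)$, the price and the number of active bidders conditional on a sale.

**Assumption H:**

*(i) The $X_i$ are i.i.d. with distribution $F$ on $[0,\bar x]$, where $\bar x<\infty$ is unknown. The density $f$ is infinitely differentiable and strictly positive on $[0,\bar x]$.*

*(ii) $U$ has an infinitely differentiable density $h$ on $\mathbb R$. The set $\{h>0\}$ is an interval, and $h(\rho)>0$.*

*(iii) $U$, $N$, and $(X_i)$ are mutually independent. The probabilities $p_n=\mathbb P(N=n)$, $n\ge1$, have finite support with unknown maximum $\bar N$.*

*(iv) Bidders follow the symmetric increasing equilibrium, and a lone potential bidder pays $R$.*

Setting the lowest private component to zero is a normalization. The reserve price binds exactly when $U<\rho$, so $h(\rho)>0$ places lots on both sides of this boundary. This holds automatically if $h$ is positive everywhere. No parametric form or analyticity is imposed.

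### 3.3 Screening and the Object of Identification

Let $r=\rho-U$. A bidder is active when $X_i\ge r$, so the screening threshold is the random variable $\alpha^*=F(r)$. In a first-price auction with $n\ge2$ potential bidders, an active bidder with private component $x$ bids (Riley and Samuelson, 1981)
$$
\Gamma(U+x)-\int_{\max\{r,0\}}^x\Gamma'(U+z)\left(\frac{F(z)}{F(x)}\right)^{n-1}dz. \tag{1}
$$

Call a lot *saleable* if $U>\rho-\bar x$, so that it sells with positive probability. Other lots leave no trace in the data. I call the model *point identified* if every structure that satisfies Assumption H and generates the same data has the same $R$, the same $F$, the same $(p_n)$, and the same distribution of $U$ among saleable lots. The further conditions in Theorems 1–3 are imposed only on the true structure.

## 4 Identification in First-Price Auctions

### 4.1 At Least Four Potential Bidders

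**Theorem 1.** *Suppose Assumption H holds, $\bar N\ge4$, and $p_2=p_3=0$. Then the model is point identified in first-price auctions. In particular, it is point identified when all auctions have the same unknown number $N\ge4$ of potential bidders.*

The argument centers on sales above the reserve price with one, two, or three bids. In such a sale some bidder was screened out, so quality is below $\rho$. These sales therefore have a highest possible price, even when quality is unbounded. Moving down from that price brings in three unknown functions: the quality density, the lower part of $F$, which governs screening, and the upper part of $F$, which governs the winner's bid. The three bid counts supply three nonlinear integral equations.

To start solving these equations one also needs the markup of the highest type. Strategic bidding reveals it. Once the reserve price begins to bind, it raises each bid by an amount inversely proportional to the bidder's chance of winning. This leaves a singularity in the overall price distribution, from which the markup can be computed. The proof then shows that the equations have a unique solution.

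The condition on $N$ can be checked in the population, since the first step of the proof recovers the support of $N$ above one under Assumption H alone. The theorem also applies conditional on recorded variables. If reserve prices vary and are recorded, they may depend on quality in any way for which the assumptions hold conditionally. If $N$ is recorded, conditioning on $N=n\ge4$ allows both $F$ and $h$ to depend on $n$.

### 4.2 Varying Number of Potential Bidders

Auctions with two or three potential bidders break the link between few bids and low quality. They can be accommodated under a condition on the upper tail of quality.

**Assumption T:** *If $\chi$ is a finite signed measure with compact support and $(h*\chi)(t)=0$ for all large $t$, then $\chi=0$.*

Every real analytic density on $\mathbb R$ satisfies Assumption T. In that case $h*\chi$ is analytic and so vanishes everywhere. The Fourier transform of $\chi$ is then an entire function that vanishes on a real interval. Normal, logistic, and Student densities qualify, as do their finite mixtures and any density sharing an upper tail with one of them. Bounded supports and exactly exponential tails do not.

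**Theorem 2.** *Suppose Assumptions H and T hold and $N$ takes at least two values greater than one. Then the model is point identified in first-price auctions.*

Here high prices, which come only from lots where the reserve price is slack, identify $F$. Single-bid sales then identify the quality density where the reserve price binds.

## 5 Second-Price Auctions and the Scope of Identification

### 5.1 Second-Price Auctions

**Theorem 3.** *Suppose Assumptions H and T hold and $N$ takes at least two values greater than one. Then the model is point identified in second-price auctions.*

With identical lots, Qi (2025, Theorem 4) shows that second-price data cannot distinguish more screening from less potential competition. Under Assumptions H and T, high-quality lots screen no one and separate the two.

### 5.2 The Role of the Reserve Price

The next result shows that lots on only one side of $\rho$ do not suffice for Theorem 1.

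**Theorem 4.** *Maintain Assumption H except for $h(\rho)>0$, and consider either format.*

*(i) If $U\le\rho-\varepsilon$ almost surely for some $\varepsilon\in(0,\bar x)$, then $F$ is not identified.*

*(ii) Let $N\ge2$ be fixed. For any $F$ and $\tilde F$ satisfying Assumption H(i), there are quality densities $h$ and $\tilde h$ supported in $(\rho,\infty)$ such that $(F,h)$ and $(\tilde F,\tilde h)$ generate the same data.*

### 5.3 Summary

Under the assumptions of any of Theorems 1–3, the joint distribution of $(U,N,v_1,\ldots,v_N)$ is identified for saleable lots. So are their sale probability, expected revenue, and bidder surplus at every counterfactual reserve price, including those below $R$. Separability is what carries information about low private components from good lots to poor ones. If every lot is saleable, these conclusions cover the whole market and include the unobserved frequency of failed auctions.

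## 6 Conclusion

Separable unobserved quality turns one reserve price into a continuum of screening thresholds. Under Assumption H, first-price auctions with at least four potential bidders reveal enough about these thresholds to recover the whole distribution of private components from prices and bid counts.

Several cases are not settled here. They include entry costs, first-price auctions whose only size above one is two or three, and second-price auctions with fixed competition. The proofs use high-order smoothness and establish uniqueness only. How precisely the primitives can be estimated is a separate question.

## Appendix

### Preliminaries

"Smooth" means infinitely differentiable up to the boundary. A function is *flat* if it is $O(y^d)$ as $y\downarrow0$ for every $d$. Tildes denote an observationally equivalent structure, and $\delta\varphi=\tilde\varphi-\varphi$. I repeatedly use the fact that, for smooth $\varphi$, the difference $\varphi(z')-\varphi(z)$ is $z'-z$ times a smooth function of $(z,z')$.

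The lower endpoint of observed prices is $R$, so $R$ is identified. Subtracting or dividing by it, take $\rho=0$ and $r=-U$. From now on "price" means $\Gamma^{-1}(T^{\mathrm{obs}})\ge0$. Define
$$
w(r)=\frac{h(-r)}{\mathbb P(\text{sale})},\qquad G_k(t)=\mathbb P(\text{price}>t,\ N^+=k).
$$
For $k\ge2$, let $\nu_k$ be the price distribution given $N=k$ and $r=0$. When $r<0$, the price is a draw from $\nu_k$ minus $r$. Set $\gamma=0$ and $\ell(z)=z$ in the additive case, and $\gamma=1$ and $\ell(z)=\log(1+z)$ in the multiplicative case.

Now consider first-price auctions and $n\ge2$. Let
$$
K_n(x)=\int_0^xe^{\gamma z}F(z)^{n-1}dz,\qquad \beta_n(x)=\Gamma^{-1}\!\left(\Gamma(x)-\frac{K_n(x)}{F(x)^{n-1}}\right),\qquad \bar\beta_n=\beta_n(\bar x).
$$
The function $\beta_n$ is smooth on $[0,\bar x]$, with $\beta_n(0)=0$, $\beta_n'>0$, and $\beta_n'(0)=(n-1)/n$. By (1), when $0\le r<x\le\bar x$ and the winner's component is $x$, the price is
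$$
\begin{aligned}
\tau_n(r,x)&=-r+\Gamma^{-1}\!\left(\Gamma(\beta_n(x))+\frac{K_n(r)}{F(x)^{n-1}}\right)\\
&=\ell\left(\int_r^xe^{\gamma(z-r)}\left[1-\frac{F(z)^{n-1}}{F(x)^{n-1}}\right]dz\right).
\end{aligned}\tag{2}
$$
The second expression shows that $\partial_r\tau_n<0<\partial_x\tau_n$, that $\tau_n$ is strictly increasing in $n$, and that $\tau_n\to0$ as $x-r\to0$. Also $\tau_n(0,x)=\beta_n(x)$.

Fix $n$ and replace $(r,x)$ by the coordinates
$$q=\bar\beta_n-\tau_n(r,\bar x),\qquad s=\bar\beta_n-\beta_n(x),$$
each ranging over $[0,\bar\beta_n)$. Put
$$
\begin{gathered}
a(q)=F(r),\qquad A(s)=F(x),\qquad g(q)=p_nw(r)\frac{dr}{dq},\\
\kappa=e^{-\gamma\bar\beta_n}K_n(r),\qquad J(q)=\frac{\kappa}{1+\gamma\kappa},\qquad W(s)=e^{\gamma s}A(s)^{1-n}-1.
\end{gathered}
$$
By (2), $q=r-\ell(\kappa)$, and $\bar\beta_n-\tau_n$ equals
$$
Y(q,s)=r+s-\ell\big(\kappa(1+W(s))\big)=q+s-\ell\big(J(q)W(s)\big). \tag{3}
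$$
The last expression is smooth on all of $[0,\bar\beta_n)^2$. With $\phi=e^{\gamma(q-\bar\beta_n)}a^{n-1}<1$, we have $d\kappa/dr=(1+\gamma\kappa)\phi$. Hence
$$
\frac{dr}{dq}=\frac1{1-\phi},\qquad J'=(1-\gamma J)\frac{\phi}{1-\phi},\qquad r(0)=J(0)=0. \tag{4}
$$
The bidder's first-order condition at $r=0$ is
$$
\Gamma(x)=\Gamma(\bar\beta_n-s)-\frac{\Gamma'(\bar\beta_n-s)A(s)}{(n-1)A'(s)}. \tag{5}
$$

For $0\le q\le y<\bar\beta_n$, let $S(q,y)$ be the smallest $s\ge0$ with $Y(q,s)=y$. It corresponds to the unique $x\in(r,\bar x]$ with $\tau_n(r,x)=\bar\beta_n-y$. By the implicit function theorem, $S$ is smooth, with $S_q<0$, $S(0,y)=y$, and $S(y,y)=0$. Let $Q(\cdot,y)$ be the inverse of $S(\cdot,y)$. Both $S/(y-q)$ and $Q/(y-s)$ are smooth, positive, and equal to one at the origin.

For $1\le j\le n$ define
$$
M_{n,j}(y)=\int_0^yg(q)a(q)^{n-j}\big[1-A(S(q,y))^j\big]dq, \tag{6}
$$
and set $M_{n,j}=0$ for $y<0$. Given $N=n$ and $r>0$, the probability that $k$ bidders are active and the highest component exceeds $x>r$ is $\binom nka^{n-k}[(1-a)^k-(A-a)^k]$. Expanding gives, for $t>0$,
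$$
G_k(t)=\sum_{n\ge\max\{k,2\}}\binom nk\sum_{j=1}^k(-1)^{k-j}\binom kjM_{n,j}(\bar\beta_n-t)+L_k(t). \tag{7}
$$
Here $L_1=0$, and for $k\ge2$,
$$L_k(t)=p_k\int_{-\infty}^0w(r)\,\nu_k\big((t+r,\infty)\big)\,dr.$$

The following elementary lemma is the uniqueness tool. Part (ii) is a standard singular form of Gronwall's inequality.

**Lemma 1.** *(i) Let $D$ be continuous on $[0,y_1]$, let $d\ge1$ be an integer, and let $Z(y)=\int_0^1(1-z)^{d-1}D(yz)dz$. For smooth $\psi$ on $[0,y_1]\times[0,1]$, there is a constant $C$ such that*
$$
\left|\int_0^1(1-z)^{d-1}\psi(y,z)D(yz)dz-\psi(y,1)Z(y)\right|\le\frac Cy\int_0^y|Z|,\qquad 0<y\le y_1.
$$
*Moreover, $Z\equiv0$ implies $D\equiv0$.*

*(ii) If $\zeta\ge0$ is continuous and flat, and $\zeta(y)\le\frac Cy\int_0^y\zeta$ on $(0,y_1]$, then $\zeta\equiv0$.*

*Proof.* The function $z\mapsto z^dZ(yz)/(d-1)!$ is the $d$-fold primitive of $z\mapsto D(yz)$ starting from zero. This gives the last claim in (i). Integrate by parts $d$ times. The only surviving boundary term is $\psi(y,1)Z(y)$, and the remaining integral is at most $C\int_0^1|Z(yz)|dz$ in absolute value. For (ii), the function $y^{-C}\int_0^y\zeta$ is nonnegative, nonincreasing, and tends to zero as $y\downarrow0$. ∎

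### Proof of Theorem 1

**Step 1: Constants.** Take $n\ge2$ with $p_n>0$, and write
$$
\begin{gathered}
p_nw(r)=c\,[1+w_1r+O(r^2)],\qquad F(r)=f_0r\,[1+f_1r+O(r^2)],\\
-A'(s)=\sigma\,[1+\sigma_1s+O(s^2)],
\end{gathered}
$$
where $c,f_0,\sigma>0$. Express (6) as an integral over $r$. As $y\downarrow0$, we have $\kappa=O(y^n)$ on the range of integration, so (3) gives
$$
S=y-r+\kappa\,[1+W(y-r)]+O(y^{2n}),\qquad 0\le r\le y. \tag{8}
$$
The part of the range with $r>y$ has length $O(y^n)$, and $S=O(y^n)$ there. It therefore contributes $O(y^{2n})$.

Now use
$$1-A(s)^j=j\sigma\left[s+\tfrac12\big(\sigma_1-(j-1)\sigma\big)s^2+O(s^3)\right]$$
and $\int_0^yr^i(y-r)^ldr=i!\,l!\,y^{i+l+1}/(i+l+1)!$. With $i=n-j$, we obtain
$$
M_{n,j}(y)=\frac{jc\sigma f_0^i\,y^{i+2}}{(i+1)(i+2)}\left[1+\frac{\theta_j\,y}{i+3}+O(y^2+y^{n-1})\right], \tag{9}
$$
where
$$\theta_j=i(i+1)f_1+(i+1)(w_1+\sigma)+(\sigma_1-n\sigma).$$

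By (7), $G_1(t)=\sum_{n\ge2}nM_{n,1}(\bar\beta_n-t)$. This function is smooth on $t>0$ except at the distinct points $\bar\beta_n$ with $p_n>0$. At $\bar\beta_n$, its first discontinuous derivative has order $n+1$. Thus the data determine the support of $N$ above one, the corresponding $\bar\beta_n$, and the leading coefficient of each $M_{n,1}$. In particular $\tilde p_2=\tilde p_3=0$, so $L_1=L_2=L_3=0$ in both structures.

From now on let $n=\bar N$. Near $t=\bar\beta_n$, equations (7) for $k=1,2,3$ form a triangular system in $M_{n,1},M_{n,2},M_{n,3}$. These functions are therefore identified near zero. Their leading coefficients give $f_0$ and $c\sigma$. Since $\theta_j$ is quadratic in $i$, its three values give $f_1$, $w_1+\sigma$, and $\sigma_1-n\sigma$.

To separate $\sigma$, consider $G=\sum_kG_k$. Auctions with fewer than $n$ potential bidders contribute a function that is smooth near $\bar\beta_n$. Those with $n$ contribute $M_{n,n}+L_n$. Extending the integral in $L_n$ to all $r\in\mathbb R$ gives a smooth function of $t$. Hence, with $y=\bar\beta_n-t$, the function $G$ is locally a smooth function plus $\mathbf 1\{y>0\}M_*(y)$, where
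$$M_*(y)=M_{n,n}(y)-p_n\int_0^yw(r)\big[1-A(y-r)^n\big]dr.$$
The jumps in the derivatives of $G$ thus identify the Taylor coefficients of $M_*$. By (8),
$$
\begin{aligned}
M_*(y)&=-np_n\int_0^yw(r)\,\kappa\,e^{\gamma(y-r)}A'(y-r)\,dr+O(y^{2n})\\
&=\frac{c\sigma e^{-\gamma\bar\beta_n}f_0^{n-1}y^{n+1}}{n+1}\left[1+\frac{\theta_*\,y}{n+2}+O(y^2)\right],
\end{aligned}
$$
where $\theta_*=(n+1)(w_1+\gamma)+n(n-1)f_1+\sigma_1$. Therefore
$$
\sigma=(n+1)(w_1+\sigma)+(\sigma_1-n\sigma)+(n+1)\gamma+n(n-1)f_1-\theta_*,
$$
and each of the five terms on the right is identified.

This gives $\sigma$ and $c$. Equation (5) at $s=0$ then gives $\bar x$. For any other support point $m\ge2$, the same equation gives the corresponding $\sigma$, and (9) gives $p_mw(0)$. Hence $p_m/p_n$ is identified.

**Step 2: An exact linear equation for the difference.** For $j=1,2,3$ define the smooth functions
$$
e_j(q)=g(q)\left(\frac{a(q)}q\right)^{n-j},\qquad D_j=\delta e_j,\qquad D_0(s)=\frac{\delta A(s)}s.
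$$
Since $e_j(0)=cf_0^{n-j}$ and $A'(0)=-\sigma$, Step 1 shows that $D_0,\ldots,D_3$ vanish at zero.

Let $q^*$ be the first zero of $g$, or $\bar\beta_n$ if there is none. By Assumption H(ii), $g$ is positive on $[0,q^*)$ and zero afterward. On $[0,q^*)$,
$$
e_3=e_2^2/e_1,\qquad a=q\,e_1/e_2. \tag{10}
$$

Define
$$\Lambda(q,y)=\int_0^1\tilde Y_s\big(q,S+z(\tilde S-S)\big)dz.$$
Call $y_1<\bar\beta_n$ *admissible* if $\Lambda>0$ whenever $0\le q\le y\le y_1$ and $q\le q^*$. Since $\tilde Y(q,\tilde S)=y=Y(q,S)$, equation (3) gives
$$\Lambda\cdot(\tilde S-S)=\ell\big(\tilde J\tilde W(S)\big)-\ell\big(JW(S)\big).$$
The right side is a smooth multiple of $\tilde W(S)\,\delta J+J\,\delta W(S)$. The functions $\tilde W(S)$, $J$, and $\delta W(S)$ are smooth multiples of $y-q$, $q$, and $\delta A(S)$, respectively. Where $\Lambda>0$, there are thus smooth $c_1,c_2$ such that
$$\tilde A(\tilde S)-A(S)=(1+qc_1)\,\delta A(S)+(y-q)c_2\,\delta J(q).$$

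Let $\pi_j=\sum_{l=0}^{j-1}\tilde A(\tilde S)^lA(S)^{j-1-l}>0$. By (6),
$$
\delta M_{n,j}=\int_0^yq^{n-j}\Big\{D_j\big[1-\tilde A(\tilde S)^j\big]-e_j\pi_j\big[\tilde A(\tilde S)-A(S)\big]\Big\}dq.
$$
Substitute the preceding identity, and change variables to $s=S(q,y)$ in the term containing $\delta A$. For admissible $y_1$ and $y\le y_1$,
$$
\begin{aligned}
\delta M_{n,j}(y)={}&\int_0^yq^{n-j}(y-q)\big[P_j(q,y)D_j(q)+B_j(q,y)\,\delta J(q)\big]dq\\
&-\int_0^y(y-s)^{n-j}s\,E_j(s,y)D_0(s)\,ds,
\end{aligned}\tag{11}
$$
where
$$
P_j=\frac{1-\tilde A(\tilde S)^j}{y-q},\qquad B_j=-e_j\pi_jc_2,\qquad E_j=\left(\frac Q{y-s}\right)^{n-j}|Q_s|\,\big[e_j\pi_j(1+qc_1)\big]_{q=Q}.
$$
Products containing $e_j$ are set to zero for $q>q^*$. They remain smooth because $\Lambda>0$ on a neighborhood of the region $q\le q^*$. So all three kernels are smooth. Since $Q(y,y)=0$,
$$
P_j(y,y)>0,\qquad E_j(y,y)>0,\qquad P_j(0,0)=j\sigma,\qquad E_j(0,0)=je_j(0). \tag{12}
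$$

**Step 3: Removing the smaller auctions.** Let $y_0\ge0$ be the supremum of those $y<\bar\beta_n$ for which $D_0,\ldots,D_3$ vanish on $[0,y]$. Suppose, toward a contradiction, that $y_0<\bar\beta_n$. I claim that there is an admissible $y_1>y_0$ such that
$$
\delta M_{n,j}=0\ \text{ on }[0,y_1],\qquad j=1,2,3. \tag{13}
$$

Since $e_1=\tilde e_1$ on $[0,y_0]$, either $y_0<\min\{q^*,\tilde q^*\}$ (Case A) or $q^*=\tilde q^*\le y_0$ (Case B). Let $q_0=\min\{y_0,q^*\}$. By (10), (4), and continuity, the functions $a,g,r,J$ agree across structures on $[0,q_0]$. The function $A$ agrees on $[0,y_0]$. Thus for $q\le q_0$ and $q\le y\le y_0$, we have $S=\tilde S$ and $\Lambda=\tilde Y_s(q,\tilde S)>0$. By compactness, every $y_1$ slightly above $y_0$ is admissible.

Let $r_0=r(q_0)$, let $x_0$ correspond to $s=y_0$, and let $t_0=\bar\beta_n-y_0$. By the preceding paragraph and (5), $F=\tilde F$ on $[0,r_0]\cup[x_0,\bar x]$. Take a support point $m$ with $2\le m<n$. Step 1 gives $p_mw=\tilde p_m\tilde w$ on $[0,r_0]$. It also shows that $K_m(\bar x)=\Gamma(\bar x)-\Gamma(\bar\beta_m)$ is common, so $K_m$ agrees on both intervals. Consequently, auctions of size $m$ with $(r,x)\in[0,r_0]\times[x_0,\bar x]$ contribute identically to the data in the two structures.

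Consider the other auctions of size $m$ with $r\ge0$, in either structure.

- If $x<x_0$, the price is at most $\beta_m(x_0)<\beta_n(x_0)=t_0$.
- If $r>r_0$ in Case A, the price is at most $\tau_m(r_0,\bar x)<\tau_n(r_0,\bar x)=t_0$.
- In Case B, lots with $r>r_0$ have probability zero.

Hence the terms of size $m<n$ in (7) agree for all $t\ge t_0-\varepsilon$, for some $\varepsilon>0$. The equations for $k=1,2,3$ now give (13).

**Step 4: The differences are flat.** Otherwise there is $d\ge1$ with $D_j(y)=\epsilon_jy^d+O(y^{d+1})$ for $j=0,\ldots,3$, where not all $\epsilon_j$ are zero. By (10) and (4), $\delta J=O(q^{d+1})$. Set the coefficient of $y^{n-j+d+2}$ in (11) to zero and use (12). This gives
$$
\frac{\epsilon_j}{e_j(0)}=\frac{(d+1)!\,\epsilon_0}{\sigma}\,\frac{(n-j)!}{(n-j+d)!}=\frac{d(d+1)\epsilon_0}{\sigma}\int_0^1z^{n-j}(1-z)^{d-1}dz,\qquad j=1,2,3.
$$
The identity $e_1e_3=e_2^2$ holds in both structures, so
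$$
0=\frac{\epsilon_1}{e_1(0)}-\frac{2\epsilon_2}{e_2(0)}+\frac{\epsilon_3}{e_3(0)}=\frac{d(d+1)\epsilon_0}{\sigma}\int_0^1z^{n-3}(1-z)^{d+1}dz.
$$
Thus $\epsilon_0=0$, and then every $\epsilon_j=0$, a contradiction.

**Step 5: The differences vanish.** Define
$$
Z_l(y)=\int_0^1(1-z)D_l(yz)dz\quad(l=1,2),\qquad Z_0(y)=\int_0^1(1-z)^{n-3}D_0(yz)dz.
$$
Let $\zeta=|Z_0|+|Z_1|+|Z_2|$, which is flat by Step 4.

In Case A, take $y_1<\min\{q^*,\tilde q^*\}$. By (10), $D_3$ and $\delta a$ are linear combinations of $D_1$ and $D_2$ with smooth coefficients. Subtracting the two versions of (4) gives a linear differential equation for $\delta J$. Its solution has the form
$$\delta J(q)=\sum_{l=1}^2\int_0^q\psi_l(q,v)D_l(v)\,dv$$
with smooth $\psi_l$. Insert this into (11), exchange the order of integration, rescale by $y$, and divide by $y^{n-j+2}$. By (13),
$$
\begin{aligned}
0={}&\int_0^1(1-z)z^{n-j}P_j(yz,y)D_j(yz)\,dz+\sum_{l=1}^2\int_0^1(1-z)^2\psi_{jl}(y,z)D_l(yz)\,dz\\
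&-\int_0^1(1-z)^{n-j}z\,E_j(yz,y)D_0(yz)\,dz,
\end{aligned}
$$
with smooth $\psi_{jl}$. The factor $(1-z)^2$ comes from integrating a smooth multiple of $y-q$ over $q\in[yz,y]$.

Apply Lemma 1(i) with $d=2$ to $D_1,D_2$, and with $d=n-2$ to $D_0$. For $j=1,2$, the only nonzero boundary term is $P_j(y,y)Z_j(y)$. For $j=3$, the boundary terms are $-E_3(y,y)Z_0(y)$ and bounded multiples of $Z_1(y)$ and $Z_2(y)$. By (12),
$$
|Z_1|+|Z_2|\le\frac Cy\int_0^y\zeta,\qquad |Z_0|\le C\big(|Z_1|+|Z_2|\big)+\frac Cy\int_0^y\zeta.
$$

In Case B, the functions $D_1,D_2,D_3$, and $B_j\,\delta J$ vanish identically. Equation (11) for $j=3$ and Lemma 1(i) give the same inequalities.

In both cases Lemma 1 shows that $D_0,\ldots,D_3$ vanish on $[0,y_1]$, contradicting the definition of $y_0$. Hence $y_0=\bar\beta_n$. Equation (5) gives $F=\tilde F$. Then $D_1=0$ and Step 1 give $p_mw=\tilde p_m\tilde w$ on $[0,\bar x)$ for every $m\ge2$.

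**Step 6: The remaining primitives.** All the functions $M_{m,j}$ now agree, so (7) gives $L_n=\tilde L_n$. This function is the tail of the convolution of $\nu_n$ with the integrable function $u\mapsto p_nw(-u)\mathbf 1\{u>0\}$. The Fourier transform of $\nu_n$ is entire and has only isolated zeros. Therefore $p_nw=\tilde p_n\tilde w$ on $(-\infty,0)$ as well.

The probability of a sale at exactly the reserve price is $p_1\int w(r)[1-F(r)]dr$, which identifies $p_1/p_n$. Since the $p_m$ sum to one, they are all identified. So is $w$ on $(-\infty,\bar x)$, and normalizing it gives the distribution of quality among saleable lots. ∎

### A Lemma for Theorems 2 and 3

**Lemma 2.** *Suppose Assumptions H and T hold and $p_m,p_n>0$ for some $2\le m<n$. In first-price auctions, suppose also that $m\le3$. Then $\tilde F=F$, and $\tilde p_k=Cp_k$ for all $k\ge2$ and some $C>0$.*

*Proof.* High prices occur only when $r<0$. Thus for $k\ge2$ and large $t$,
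$$-G_k'(t)=\frac{p_k\,(h*\nu_k)(t)}{\mathbb P(\text{sale})}.$$
Equate this across the two structures and convolve with $\tilde p_l\tilde\nu_l$, where $l\ge2$. The side containing $\tilde h$ is symmetric in $k$ and $l$. Hence $h$ convolved with
$$p_k\tilde p_l\,\nu_k*\tilde\nu_l-p_l\tilde p_k\,\nu_l*\tilde\nu_k$$
vanishes for large $t$. By Assumption T, this measure is zero.

Taking total masses gives $\tilde p_k=Cp_k$, and $C>0$ because some sales have at least two bids. With $\hat\nu(\lambda)=\int e^{\lambda t}\nu(dt)$, we also obtain the meromorphic identity
$$\Pi:=\hat{\tilde\nu}_m/\hat\nu_m=\hat{\tilde\nu}_n/\hat\nu_n.$$

*First, $\Pi$ has finitely many zeros and poles.* Suppose $\nu$ has a smooth density on $[0,b]$ that vanishes to exact orders $i_0$ at $0$ and $i_1$ at $b$. Repeated integration by parts gives, uniformly as $|\lambda|\to\infty$,
$$
\hat\nu(\lambda)=C_0\lambda^{-i_0-1}\big[1+O(|\lambda|^{-1})\big]+C_1\lambda^{-i_1-1}e^{\lambda b}\big[1+O(|\lambda|^{-1})\big],\qquad C_0C_1\ne0.
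$$
Along any sequence of zeros tending to infinity, $\operatorname{Re}\lambda/\log|\lambda|$ therefore tends to $(i_1-i_0)/b$.

For $\nu_k$, this limit is $(3-k)/\bar x$ in second-price auctions and $-(k-1)/\bar\beta_k$ in first-price auctions. Both are strictly decreasing in $k$. For the latter, (2) shows that $\bar\beta_k$ is a strictly concave function of the real variable $k-1$ and vanishes at zero. Thus $\hat\nu_m$ and $\hat\nu_n$ have finitely many common zeros, and the same holds with tildes.

Every pole of $\Pi$ is a common zero of the first pair, and every zero is a common zero of the second. By Hadamard's factorization theorem (Boas, 1954), a quotient of entire functions of order at most one with finitely many zeros and poles is $e^{c\lambda}$ times a rational function. So $\Pi$ has this form.

*Second, $\Pi\equiv1$.* Let $V=F^{-1}$. In first-price auctions,
$$
\hat\nu_k(-\lambda)=\int_0^1k\alpha^{k-1}e^{-\lambda\xi_k(\alpha)}d\alpha,\qquad \Gamma(\xi_k(\alpha))=\frac{k-1}{\alpha^{k-1}}\int_0^\alpha z^{k-2}\Gamma(V(z))\,dz,
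$$
where $\xi_k=\beta_k\circ V$ and $\xi_k'(0)=(k-1)/(kf(0))$. In second-price auctions,
$$\hat\nu_k(-\lambda)=\int_0^1k(k-1)\alpha^{k-2}(1-\alpha)e^{-\lambda V(\alpha)}d\alpha.$$
Rescale $\alpha$ by $\lambda$ and let $\lambda\to+\infty$. Then $\Pi(-\lambda)$ tends to $(\tilde f(0)/f(0))^k$ in the first format and to $(\tilde f(0)/f(0))^{k-1}$ in the second. A finite nonzero limit forces $c=0$, so $\Pi$ is rational. Comparing $k=m$ with $k=n$ gives $\tilde f(0)=f(0)$.

Suppose $\delta V(\alpha)=\epsilon\alpha^{d+1}+O(\alpha^{d+2})$ with $d\ge1$ and $\epsilon\ne0$. Then $\delta\xi_k\sim\epsilon\frac{k-1}{k+d}\alpha^{d+1}$, and the same rescaling gives
$$
\Pi(-\lambda)-1\sim-\epsilon f(0)^{d+1}\omega_k\lambda^{-d},\qquad
\omega_k=\begin{cases}\dfrac{d!\,k^{d+1}}{(k-1)^d}\dbinom{k+d-1}{d}&\text{(first-price)},\\[10pt]\dfrac{(k+d-1)!}{(k-2)!}&\text{(second-price)}.\end{cases}
$$
Hence $\omega_m=\omega_n$. This is impossible in second-price auctions, where $\omega_k$ is strictly increasing. In first-price auctions it says
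$$m^{d+1}(n-1)^d\binom{m+d-1}d=n^{d+1}(m-1)^d\binom{n+d-1}d.$$
The integer $n'=n/\gcd(m,n)\ge2$ is coprime to both $n-1$ and $m/\gcd(m,n)$. So $(n')^{d+1}$ divides $\binom{m+d-1}d$. But $m\le3$ implies $\binom{m+d-1}d\le\binom{d+2}2<2^{d+1}$, a contradiction.

Thus $\delta V$ is flat, and $\Pi(-\lambda)=1+O(\lambda^{-d})$ for every $d$. Being rational, $\Pi$ is identically one. Hence $\nu_n=\tilde\nu_n$. This determines $F$, through (5) in first-price auctions and through the strictly increasing map $F\mapsto nF^{n-1}-(n-1)F^n$ in second-price auctions. ∎

When Lemma 2 applies, define the smooth integrable function $\eta=C\tilde w-w$. Then $\tilde p_k\tilde w-p_kw=p_k\eta$ for every $k\ge2$.

### Proof of Theorem 2

If $p_2=p_3=0$, Theorem 1 applies. Otherwise Lemma 2 applies with $n=\bar N$, so $F$ and all the price functions are common to the two structures.

Let $r_0\in[0,\bar x]$ be the largest number such that $\eta=0$ on $(0,r_0)$, and suppose $r_0<\bar x$. Lots with $r\ge r_0$ and $2\le k<n$ potential bidders sell for at most $\tau_k(r_0,\bar x)<\tau_n(r_0,\bar x)$. Equation (7) for $G_1$ therefore gives $\delta M_{n,1}=0$ on $[0,y_1]$ for some $y_1>q(r_0)$. By (6), this reads
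$$
\int_0^y(y-q)P(q,y)D(q)\,dq=0, \tag{14}
$$
where $P$ is smooth and positive and $D=\eta(r)a^{n-1}\,dr/dq$.

Differentiating twice shows that $|D(y)|$ is bounded by a constant times $\int_0^y|D|$. By Gronwall's inequality, $D=0$ on $[0,y_1]$, contradicting the definition of $r_0$. Hence $\eta=0$ on $[0,\bar x)$, and Step 6 of the proof of Theorem 1 completes the argument. ∎

### Proof of Theorem 3

Apply Lemma 2 with $n=\bar N\ge3$. Let $\varphi_k$ be the density of $\nu_k$, let $\varphi=\sum_{k\ge2}p_k\varphi_k$, and let $\check\eta(u)=\eta(-u)$. A positive price equals the second-highest private component minus $r$. Equality of the price densities thus gives
$$\check\eta*\varphi=0\ \text{ on }(0,\infty).$$
Equality of the joint densities at $N^+=n$ gives
$$\int\eta(r)\big[F(t+r)-F(r)\big]^{n-2}\big[1-F(t+r)\big]f(t+r)\,dr=0,\qquad t>0.$$
Let $\Psi=\check\eta*\varphi_n$. Subtracting $n(n-1)$ times the last equation shows that $\Psi(t)=0$ for $t\ge\bar x$. It also shows that, for $0<t<\bar x$ and with $x=t+r$,
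$$
\Psi(t)=n(n-1)\int_0^{\bar x-t}\eta(r)\Big\{F(x)^{n-2}-\big[F(x)-F(r)\big]^{n-2}\Big\}\big[1-F(x)\big]f(x)\,dr. \tag{15}
$$

Titchmarsh's (1926) convolution theorem states that, for nonzero integrable functions with supports bounded above, the upper endpoints of the supports add under convolution. The function $\Psi*\varphi=(\check\eta*\varphi)*\varphi_n$ vanishes on $(\bar x,\infty)$, and the support of $\varphi$ ends at $\bar x$. Hence $\Psi=0$ on $(0,\infty)$.

Put $y=\bar x-t$. Since $n\ge3$, the expression in braces in (15) is $r$ times a smooth positive function. Likewise $1-F(x)$ is $y-r$ times a smooth positive function. So (15) has the form (14) with $D(r)=r\eta(r)$, and $\eta=0$ on $[0,\bar x)$.

It follows that $(\check\eta\mathbf 1_{(0,\infty)})*\varphi_n$ vanishes everywhere, and taking Fourier transforms gives $\eta=0$ on $(-\infty,0)$. All contributions from $N\ge2$ therefore agree across the two structures. The remaining probability, $p_1\int w(1-F)$, identifies $p_1/p_n$. The conclusion follows as in Step 6 of the proof of Theorem 1. ∎

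### Proof of Theorem 4

In (i), $r\ge\varepsilon$ almost surely. Prices and bid counts then depend on $F$ only through its restriction to $[\varepsilon,\bar x]$. Any small smooth perturbation of $f$ with support in $(0,\varepsilon)$ and integral zero leaves the data unchanged.

In (ii), let $h_0$ be a smooth density with compact support in $(0,\infty)$ whose set of positive values is an interval. Set $h=h_0*\tilde\nu_N$ and $\tilde h=h_0*\nu_N$. Each is smooth and is positive exactly on an interval. In both structures $N^+=N$, and the price has density $h_0*\nu_N*\tilde\nu_N$. ∎
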